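# Dynamic PET Reconstruction under Dominant Convection: Loss of Stationarity in a PDE Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow models for dynamic PET rely on the assumption that velocities and exchange rates do not depend on time. We ask how much of this assumption survives when diffusion is small and the parameters are controlled by a Sobolev penalty. For the three-compartment model of Reips, Burger and Engbers in three dimensions, we let the diffusion vanish while the parameters converge weakly in $W^{1,r}$ to a smooth limit, and we determine the closure of the limiting activities.

For $r>3$ one recovers the model without diffusion. For $2<r\le3$ the exchange rates drop out, and the tracer can move with any time-dependent velocity in the convex hull of zero and the three blood velocities. For $r\le2$, which includes the usual quadratic penalty, only the speed limit remains. In this last case, for a sufficiently concentrated injection and small diffusion, the regularized reconstruction stays close to the prior whatever the data.

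## 1 Introduction

Dynamic positron emission tomography (PET) records how a radioactive tracer spreads through the body. Single time frames contain few counts, so one fits a kinetic model to the whole scan. Classical models treat each region separately, while spatially distributed models also describe the transport between regions (cf. [12, 15]). Reips, Burger and Engbers [12] proposed a transport-reaction-diffusion system for the tracer in arteries, tissue and veins. If $G$ maps its parameters $p$ to the total activity and $K$ is the PET operator, they reconstruct $p$ from data $f$ by minimizing
$$
\mathcal J(p)=\mathcal F(G(p))+\alpha\mathcal R(p),\qquad \mathcal F(u)=\int_0^T\!\!\int_\Sigma (Ku-f\log Ku). \tag{1.1}
$$

The reason to expect good results from poor data is stationarity: the parameters depend on three variables and the activity on four. The analysis in [12] rests on the closedness of $G$ under weak convergence in $W^{1,r}$, $r>6/5$, and uses a positive lower bound on the diffusion. The intended regime, however, is one of strong transport. The test data in [12] combine a velocity of $700$ cm/s with a diffusivity of $3\cdot10^{-7}$ cm²/s.

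This suggests the following question. *Which activities can a stationary model produce if its diffusion tends to zero and its parameters converge weakly in $W^{1,r}$ to a given smooth $p$?* Let $b_1,b_2,b_3$ be the velocities in $p$, and let $v_{\max}$ be the a-priori bound on the speed. We show that, up to closure, the answer is as follows.

- For $r>3$, only the activity of the model without diffusion.
- For $2<r\le3$, all solutions of $\partial_tu+\nabla\cdot(vu)=0$ with $v(x,t)\in\operatorname{conv}\{0,b_1(x),b_2(x),b_3(x)\}$.
- For $r\le2$, all solutions of this equation with $|v(x,t)|\le v_{\max}$.

Thus the exponent needed for closedness in the convective limit is $3$ rather than $6/5$. For $r\le3$ the exchange rates, which are the clinically relevant unknowns, do not appear in the answer. For $r\le2$ the stationary model is as flexible as a time-dependent transport model, such as the continuity equation used in [13], subject to a speed limit. We also show that the minimizers of (1.1) use this flexibility.

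To our knowledge the question has not been studied. Identifiability of spatial perfusion models has been examined in one-dimensional examples [14]. The stability theory for Sobolev velocities assumes control of the divergence (cf. [7]), which (1.1) does not provide. With such control, almost every trajectory in dimension $d$ is unique for $r>d$ [5], while for steady fields this can fail when $r<d-1$ [8, 10]. These results concern one fixed field. De Nitti and Fernández-Real [6] construct steady fields that carry one density to another. Here the whole evolution is prescribed, and so is the weak Sobolev limit of the coefficients.

Several of our tools have known origins. Squeezing mass into thin sets and then moving it at small Sobolev cost is the strategy of Jerrard and Maor [9] for time-dependent fields. Finite-time collapse onto a null set appears in [10], and thin fibres are a classical source of anomalous limits in homogenization (cf. [4]). The use of Sobolev embeddings on hypersurfaces follows [3, 11], and convexification by fast switching is the Filippov–Ważewski argument (cf. [2]). The main new difficulty is the range $2<r\le3$, where exchange cannot be turned off along a vessel and escaping tracer has to be caught again.

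Section 2 introduces the model and states the main result. Section 3 derives the constraints on the limits, and Section 4 shows that there are no others. Section 5 treats the reconstruction.

## 2 Three-Component Model with Small Diffusion

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Arteries, tissue and veins are numbered $1,2,3$, with indices taken modulo $3$. Radioactive decay multiplies the solution by a known exponential, which we include in $K$. The model of [12], with $b_i$ in place of $-V_i$, is
$$
\partial_tC_i+\nabla\cdot(b_iC_i)=\varepsilon\nabla\cdot(D_i\nabla C_i)-k_iC_i+k_{i-1}C_{i-1}. \tag{2.1}
$$
We use no-flux boundary conditions and the initial value $(C^0,0,0)$. The $D_i$ are fixed Lipschitz functions with $1\le D_i\le\Lambda$. The unknown $p=(b_i,k_i)_{i=1,2,3}$ depends on $x$ only and belongs to
$$
\mathcal D=\{p:\ |b_i|\le v_{\max},\ k_i\in L^2(\Omega),\ k_i\ge0\}.
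$$
We call $p\in\mathcal D$ *regular* if it is smooth on $\overline\Omega$ and $|b_i|<v_{\max}$ there. Throughout, $1<r<\infty$ and $\|\cdot\|$ is the norm of $W^{1,r}(\Omega)$.

The injection $C^0\in L^2(\Omega)$ is a probability density. To exclude boundary effects we assume
$$
\operatorname{dist}(\operatorname{supp}C^0,\partial\Omega)>v_{\max}T. \tag{2.2}
$$

For $p\in\mathcal D$ and $\varepsilon>0$, system (2.1) has a unique weak solution, which is nonnegative and lies in $L^2(0,T;H^1(\Omega))^3$ [12, Theorem 2.1]. We write $G_\varepsilon(p)=C_1+C_2+C_3$.

A *movie* is a weakly continuous curve $u(t)$, $0\le t\le T$, of probability measures on $\overline\Omega$. Since a scanner has finite resolution, we compare movies in the Wasserstein metric
$$
d(u,u')=\sup_{t\le T}W_1(u(t),u'(t)).
$$

### 2.1 Compactness and the Model without Diffusion

Let $\varphi$ be $C^1$ in time and $W^{2,\infty}$ in space, and let it vanish near $\partial\Omega$. The exchange terms cancel in the sum of the three equations, so $u=G_\varepsilon(p)$ satisfies
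$$
\frac d{dt}\int\varphi u\,dx=\sum_i\int\big(\partial_t\varphi+b_i\cdot\nabla\varphi+\varepsilon\nabla\cdot(D_i\nabla\varphi)\big)C_i\,dx. \tag{2.3}
$$

**Lemma 2.1.** *Let $\varepsilon_n\to0$ and $p_n\in\mathcal D$. Along a subsequence, $u_n=G_{\varepsilon_n}(p_n)$ converges to a movie $u$, and the fluxes $\sum_ib_{i,n}C_{i,n}$ converge weakly as measures to $vu$. Here $|v|\le v_{\max}$ and*
$$
\partial_tu+\nabla\cdot(vu)=0\quad\text{in }\mathbb R^3\times(0,T),\qquad u(0)=C^0. \tag{2.4}
$$

*Proof.* Let $g$ be a smooth $1$-Lipschitz approximation of the distance to $\operatorname{supp}C^0$. By (2.2) there is a smooth nonincreasing $\Theta$ with values in $[0,1]$ such that $\varphi=\Theta(g(x)-v_{\max}t)$ vanishes near $\partial\Omega$ and initially equals one on $\operatorname{supp}C^0$. Since $\partial_t\varphi+b_{i,n}\cdot\nabla\varphi\ge0$, identity (2.3) shows that all but $O(\varepsilon_n)$ of the mass stays in a fixed compact subset of $\Omega$.

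By (2.3) again, the functions $t\mapsto\int\varphi u_n\,dx$ are equi-Lipschitz for each $\varphi\in C_c^\infty(\Omega)$. The Arzelà–Ascoli theorem gives a subsequence converging in $d$. The fluxes are bounded by $v_{\max}u_n$, so their limit points have the stated form. Passing to the limit in (2.3) gives (2.4). ∎

For regular $p$, the model without diffusion describes a particle $(X_t,I_t)$. It starts in compartment $1$ with position distributed according to $C^0$. In compartment $i$ it moves by $\dot X=b_i(X)$ and switches to $i+1$ at rate $k_i(X)$. We denote by $G_0(p)$ the movie formed by the laws of $X_t$.

**Lemma 2.2.** *If $p$ is regular, $\varepsilon_n\to0$, and $p_n\in\mathcal D$ converges uniformly to $p$, then $G_{\varepsilon_n}(p_n)\to G_0(p)$.*

*Proof.* Extend $p$ smoothly to $\mathbb R^3$. Given $t_1\le T$ and a smooth $\varphi$, let $(\varphi_i)$ be the smooth solution of
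$$
\partial_t\varphi_i+b_i\cdot\nabla\varphi_i+k_i(\varphi_{i+1}-\varphi_i)=0,\qquad\varphi_i(\cdot,t_1)=\varphi .
$$
Test the $i$-th equation with $\varphi_i$, cut off outside a neighbourhood of the compact set from the preceding proof. Summing over $i$ gives
$$
\int\varphi\,u_n(t_1)\,dx\to\int\varphi_1(\cdot,0)\,C^0\,dx=\mathbb E\,\varphi(X_{t_1}).
$$
Lemma 2.1 yields convergence in $d$. ∎

### 2.2 Relaxed Models

For regular $p$ set
$$
F_r(p;x)=\begin{cases}\{v:|v|\le v_{\max}\},& r\le2,\\ \operatorname{conv}\{0,b_1(x),b_2(x),b_3(x)\},&2<r\le3.\end{cases}
$$
For $r\le3$, let $\mathcal M_r(p)$ be the set of movies that solve (2.4) for some Borel field with $v(x,t)\in F_r(p;x)$ for $u$-almost every $(x,t)$. This set is compact, since $F_r$ is bounded, convex, closed and continuous in $x$. For $r\le2$ it depends on neither $r$ nor $p$, and we write $\mathcal M_2$. For $r>3$ we put $\mathcal M_r(p)=\{G_0(p)\}$.

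**Theorem 2.3.** *Let $p$ be regular, with $b_1\ne0$ almost everywhere on $\{C^0>0\}$.*

*(a) If $\varepsilon_n\to0$ and $p_n\in\mathcal D$ converges weakly to $p$ in $W^{1,r}$, then every limit point of $G_{\varepsilon_n}(p_n)$ lies in $\mathcal M_r(p)$.*

*(b) For every $\delta>0$ there is $M<\infty$ with the following property. For each $u\in\mathcal M_r(p)$ there are regular parameters $p_\varepsilon$, converging weakly to $p$ in $W^{1,r}$ as $\varepsilon\to0$, such that*
$$
\|p_\varepsilon-p\|\le M,\qquad\limsup_{\varepsilon\to0}d(G_\varepsilon(p_\varepsilon),u)\le\delta .
$$

*(c) Let $b_1(x_0)\ne0$ and $\operatorname{dist}(x_0,\partial\Omega)>v_{\max}T$. For every $\delta>0$ there are $a_0,c>0$, independent of $C^0$, such that (b) holds with $M=c\,a^{2/r}$ whenever $\operatorname{supp}C^0\subset B_a(x_0)$ and $a\le a_0$.*

*In particular, $\mathcal M_r(p)$ is the closure of the set of all limits in (a).*

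For $r>3$ the theorem follows from Lemma 2.2 and the compact embedding into $C(\overline\Omega)$, with $p_\varepsilon=p$ in (b) and (c). From now on $r\le3$.

## 3 Analysis of Weak Limits

For $r\le2$, part (a) is Lemma 2.1. For $r>2$ we have to show that the tracer gains nothing from the small sets where $b_{i,n}$ is far from $b_i$, even if it concentrates there. Since the rates need not be bounded, we use a single corrector for all three compartments.

**Proposition 3.1.** *Part (a) of Theorem 2.3 holds for $2<r\le3$.*

*Proof.* Let $u$ and $v$ be as in Lemma 2.1. Fix a unit vector $\xi$, a nonnegative $\zeta\in C_c^\infty(\Omega\times(0,T))$ and $\eta>0$. Put
$$
H(x)=\max\{0,\ \xi\cdot b_1(x),\ \xi\cdot b_2(x),\ \xi\cdot b_3(x)\}.
$$
Let $e_n$ be $\sum_i|b_{i,n}-b_i|$ multiplied by a fixed nonnegative function in $C_c^\infty(\Omega)$ that equals one on the spatial support of $\zeta$. Let $m_n(z)$ be the essential supremum of $e_n$ on the plane $\xi\cdot x=z$.

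The Gagliardo–Nirenberg inequality on each plane, which needs $r>2$, and Hölder's inequality give
$$
\|m_n\|_{L^r(\mathbb R)}\le c\,\|e_n\|_{L^r}^{1-2/r}\|\nabla e_n\|_{L^r}^{2/r}\to0 .
$$
The $m_n$ are bounded and supported in a fixed interval, so $\int m_n\,dz\to0$.

Let $\omega_n$ vanish to the left of this interval and solve
$$
\varepsilon_n\omega_n'=(1-\omega_n)m_n-\eta\,\omega_n . \tag{3.1}
$$
Then $\omega_n$ is Lipschitz, $0\le\omega_n\le1$, and $\eta\int\omega_n\le\int m_n$. Hence $g_n(z)=\int_{-\infty}^z\omega_n$ tends to zero uniformly.

Insert $\varphi=\zeta\,g_n(\xi\cdot x)$ in (2.3) and integrate in time. All terms with a factor $g_n$ or $\varepsilon_n\omega_n$ tend to zero, which leaves
$$
\sum_i\iint\zeta\,\big(\omega_n\,\xi\cdot b_{i,n}+\varepsilon_nD_i\omega_n'\big)C_{i,n}\,dx\,dt\to0. \tag{3.2}
$$
On the support of $\zeta$ we have $\xi\cdot b_{i,n}\le H+m_n$ almost everywhere. Using (3.1), $H\ge0$ and $D_i\ge1$, we obtain
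$$
(1-\omega_n)\,\xi\cdot b_{i,n}-\varepsilon_nD_i\omega_n'\le H+(1-D_i)(1-\omega_n)m_n+D_i\eta\,\omega_n\le H+\Lambda\eta .
$$
Multiply by $\zeta C_{i,n}$, integrate, sum over $i$ and add (3.2). In the limit,
$$
\iint\zeta\,\xi\cdot v\,du\,dt\le\iint\zeta\,(H+\Lambda\eta)\,du\,dt .
$$
Since $\eta$ and $\zeta$ are arbitrary, $\xi\cdot v\le H$ holds $u$-almost everywhere. Now $H(x)$ is the support function of $F_r(p;x)$ in the direction $\xi$. Taking a countable dense set of directions finishes the proof. ∎

## 4 Construction of Stationary Flows

We now prove parts (b) and (c). We work with the particle and restore the diffusion at the end. The tracer is first collected at finitely many points, and from each point it is then guided along its own curve.

Fix $p$, a movie $u\in\mathcal M_r(p)$ and a small $\delta>0$. Let $\bar k=\max_{i,x}k_i(x)$. The constants in $O(\delta)$ depend only on $p$, $\Omega$, $T$ and $v_{\max}$.

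### 4.1 Cut-offs and Funnels

A *cut-off* for a compact set $E$ is a smooth function $\chi$ with values in $[0,1]$ that equals one near $E$. It can be chosen with support arbitrarily close to $E$ and with $\|\chi\|$ arbitrarily small in two cases:

- $E$ is finite and $r\le3$;
- $E$ is a finite union of smooth arcs and $r\le2$.

Indeed, take the function that equals $1$ for $\operatorname{dist}(x,E)\le\rho^2$, vanishes for $\operatorname{dist}(x,E)\ge\rho$, and is affine in $\log\operatorname{dist}(x,E)$ in between. It satisfies $\int|\nabla\chi|^3=O(|\log\rho|^{-2})$ in the first case and $\int|\nabla\chi|^2=O(|\log\rho|^{-1})$ in the second. It remains to mollify it.

Next, let $(s,y)\in\mathbb R\times\mathbb R^2$ be smooth local coordinates in which a given velocity equals $g\,\partial_s$ with $g>0$. Fix a length $\tau>0$ and a loss $\beta\in(0,1)$. Let $\psi\in C_c^\infty((-\frac12,\frac12)^2)$ equal one on a concentric square $Q$ of area $1-\beta$. Let $\lambda$ be smooth and nonincreasing on $[0,\tau]$, with $\lambda=1$ on $[0,\tau/2]$ and $\lambda(s)=(\tau-s)^2$ near $\tau$.

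The *funnel* over the square of side $\ell\le1$ centred at $y=0$ is the perturbation $g\,w\cdot\partial_y$ of the velocity, where
$$
w(s,y)=\frac{\lambda'(s)}{\lambda(s)}\,\psi\Big(\frac y{\ell\lambda(s)}\Big)\,y\quad\text{for }0<s<\tau,
$$
and $w=0$ otherwise. We call $\ell Q$ its *mouth* and $(\tau,0)$ its *tip*. Other funnels are obtained by translation.

**Lemma 4.1.** *The function $w$ is continuous, smooth away from the tip, and supported in $\{\tau/2\le s\le\tau,\ |y|_\infty\le\ell\lambda(s)/2\}$. With $c$ independent of $\ell$,*
$$
|w|\le c\,\ell,\qquad\|w\|^r\le c\,\ell^2 .
$$
*Every orbit that enters with $y$ in the mouth reaches the tip within time $\tau/\min g$.*

*Proof.* Write $w=\ell\lambda'\,\Psi(y/(\ell\lambda))$ with $\Psi(Y)=\psi(Y)Y$. Then $|w|\le c\ell(\tau-s)$ and $|\nabla w|\le c/(\tau-s)$. The section of the support at level $s$ has area at most $c\ell^2(\tau-s)^4$, and $(\tau-s)^{4-r}$ is integrable. The orbits through the mouth are the curves $y=\lambda(s)y_0$. ∎

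### 4.2 Collecting the Tracer

Near almost every point of $\{C^0>0\}$ there are coordinates with $b_1=\partial_s$. By Vitali's covering theorem, all but $\delta$ of the mass of $C^0$ lies in finitely many disjoint closed coordinate cubes $B_\nu=[-a_\nu,0]\times Q_\nu$. We take them to meet $\operatorname{supp}C^0$ and to have side and diameter at most $\delta$. Choose $\tau\le\delta$ so small that the prolonged boxes $[-a_\nu,\tau]\times Q_\nu$ lie in their charts and are still disjoint.

Divide each $Q_\nu$ into $n^2$ squares, and place a funnel with loss $\beta=\delta$ over each square. Let $p^0$ be the result of adding these funnels to $b_1$, and let $Z$ be the set of tips. By Lemma 4.1,
$$
\|p^0-p\|_{L^\infty}\le c/n,\qquad\|p^0-p\|^r\le c\sum_\nu a_\nu^2=:(M/2)^r. \tag{4.1}
$$
Here $M$ is independent of $n$ and $u$. In the situation of part (c), one cube of side $O(a)$ in a fixed chart suffices, and $\tau$ can be chosen independently of $a$. This gives $M=c\,a^{2/r}$.

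For $z\in Z$, let $A_z\subset B_\nu$ be the set of points upstream of the mouth belonging to $z$, and put $m_z=\int_{A_z}C^0$. We call the arterial orbit from a point of $A_z$ to $z$ a *feeding orbit*. It takes time at most $2\delta$. We shall use the following fact.

> $(*)$ Let $E$ be a compact finite union of points and smooth arcs, disjoint from $Z$. The $C^0$-mass of the feeding orbits that pass within distance $\rho$ of $E$ tends to zero with $\rho$.

Indeed, these sets of initial points decrease to the set whose orbits meet $E$. Since the flow is smooth before the tips, that set is Lebesgue null.

Next we assign a target curve to each tip. Call a curve *admissible* if $\dot\gamma\in F_r(p;\gamma)$ almost everywhere. By the superposition principle [1, Theorem 8.2.1], a weakly continuous probability solution of (2.4) with bounded Borel $v$ is the family of time marginals of a probability measure on integral curves of $v$. Thus $u$ is represented by a measure $\Pi$ on admissible curves.

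An admissible curve can be restarted at a nearby point, with an error proportional to the displacement. For $r\le2$ we translate it. For $r>2$ we write
$$
\dot\gamma=\sum_i\theta_i(t)\,b_i(\gamma),\qquad\theta_i\ge0,\quad\sum_i\theta_i\le1, \tag{4.2}
$$
with measurable $\theta$, keep $\theta$, and apply Gronwall's inequality.

Partition the admissible curves starting in $B_\nu$ into finitely many Borel classes of diameter at most $\delta$ in the uniform norm. As $n\to\infty$ we have $\max_zm_z\to0$, and the $m_z$ belonging to $B_\nu$ sum to $(1-\delta)\int_{B_\nu}C^0+o(1)$. We can therefore distribute the tips among the classes so that each class receives $1-\delta$ times its $\Pi$-measure, up to $o(1)$. For each tip $z$, let $\gamma_z$ be a curve of its class, restarted at $z$. For large $n$,
$$
\Big|\sum_zm_z\,\varphi(\gamma_z(t))-\int\varphi\,du(t)\Big|=O(\delta), \tag{4.3}
$$
uniformly in $t$ and in all $1$-Lipschitz $\varphi$ that vanish somewhere in $\Omega$.

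**Proposition 4.2.** *For large $n$ there is a regular $p_n$ with $\|p_n-p^0\|\le1/n$ and the following property. With probability $1-O(\delta)$, its particle starts in some $A_z$ and satisfies $|X_t-\gamma_z(t)|=O(\delta)$ for all $t\le T$.*

We prove this separately in the two ranges of $r$.

### 4.3 Thin Vessels

*Proof of Proposition 4.2 for $r\le2$.* Choose smooth curves $\tilde\gamma_z$ within $\delta$ of $\gamma_z$, with speed in $(0,v_{\max})$, that follow the arterial orbit from $z$ during a short time $\mu\le\delta$. In three dimensions they can be taken injective and pairwise disjoint: continue the initial arcs by polygons in general position and round the corners.

Let $\tilde b$ be a smooth field with $|\tilde b|<v_{\max}$ that has all $\tilde\gamma_z$ as orbits. Let $\chi$ be a cut-off for $E=\bigcup_z\tilde\gamma_z([\mu,T])$ that vanishes near $Z$. In $p^0$ replace
$$
b_1\ \text{ by }\ (1-\chi)b_1+\chi\tilde b,\qquad k_1\ \text{ by }\ (1-\chi)k_1 .
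$$
This change can be made arbitrarily small in norm. Each $\tilde\gamma_z$ is now an arterial orbit, and $k_1$ vanishes near $E$. Hence a particle that crosses the plane $s=\tau$ in compartment $1$, sufficiently near $z$, follows $\tilde\gamma_z$ closely with probability at least $1-\bar k\mu$.

It remains to connect the funnels to the vessels. By $(*)$ we may assume that the feeding orbits avoid $\operatorname{supp}\chi$, apart from a set of mass $\delta$. The probability of switching on any other feeding orbit is at most $2\bar k\delta$.

Finally, multiply the funnels by $1-\chi_0$, where $\chi_0$ is a cut-off for $Z$ chosen last. This makes the parameter smooth, at an arbitrarily small cost in norm. On its feeding orbit the particle reaches $\operatorname{supp}\chi_0$. Since $\dot s=1$ and its speed is bounded, it then crosses $s=\tau$ as near to $z$ as we wish. From there it follows $\tilde\gamma_z$, with a delay of at most $2\delta$, and does not return to $\operatorname{supp}\chi_0$ once it has left the vicinity of $z$. ∎

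### 4.4 Steering a Particle

Now let $2<r\le3$. Cut-offs for curves are no longer cheap, so we steer with point cut-offs and funnels only.

We divide a prescribed motion into *legs*. A leg is a curve $\gamma:[0,h]\to\Omega$ with an entry compartment $i$ and an exit compartment $j$. It is injective apart from a possible pause. Near the leg, the parameters are smooth, the speeds are below $v_{\max}$ and the rates are at most $\bar k$. There are four types, the last three of which have a *margin* $\mu\in(0,h/2]$.

- **Free leg:** $\gamma$ is an orbit of $b_i$, and $j=i$.
- **Pause:** $\gamma$ follows $b_i$, except that it rests during $[\mu,h-\mu]$, and $j=i$.
- **Switch:** $h=2\mu$, the curve follows $b_i$ up to time $\mu$ and then $b_{i+1}$, and $j=i+1$.
- **Locked leg:** $\gamma$ is an orbit of $b_i$, and $j=i$. Moreover, $\gamma$ lies in the plane $s=0$ of a chart $(s,y)$ in which $b_i\cdot\nabla s=0$ and $b_{i+1}=g\,\partial_s$ with $g>0$.

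A chart of the last kind exists near every point where $b_i$ and $b_{i+1}$ are linearly independent. One takes for $s$ a first integral of $b_i$ that increases along $b_{i+1}$, and for $y$ two independent first integrals of $b_{i+1}$.

The *core* of a leg is $\gamma([\mu,h-\mu])$ and its *exposed time* is $t_e=2\mu$. A free leg has empty core and $t_e=h$.

**Lemma 4.3.** *For every leg and every $\eta>0$ there are a neighbourhood $U$ of $\gamma(0)$ and a smooth, possibly random, change of the parameters with the following properties. The change has norm at most $\eta$, is supported within distance $\eta$ of the core, and preserves the strict speed bound and the nonnegativity of the rates. A particle starting at any point of $U$ in compartment $i$ satisfies*
$$
\sup_{t\le h}|X_t-\gamma(t)|\le\eta,\qquad I_h=j
$$
*with probability at least $1-\bar k\,t_e-\eta$. This probability includes the randomness of the change.*

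*Proof.* For a free leg we change nothing and use continuous dependence on the initial point.

*Pause.* Take cut-offs $\chi,\chi'$ for the resting point, with $\chi'=1$ on $\operatorname{supp}\chi$. Replace $b_i$ by $(1-\vartheta\chi)b_i$ and $k_i$ by $(1-\chi')k_i$. The orbit from $\gamma(0)$ is unchanged as a set and is delayed only in $\operatorname{supp}\chi$. The delay increases continuously from $0$ to $\infty$ as $\vartheta$ runs through $[0,1)$, and we make it equal to $h-2\mu$. The integrated switching rate is then at most $2\bar k\mu$. Continuous dependence gives $U$.

*Switch.* Choose $L$ large and then a cut-off $\chi$ for the corner. Replace
$$
b_i\ \text{ by }\ (1-\chi)b_i,\qquad k_i\ \text{ by }\ k_i+L\chi. \tag{4.4}
$$
For small $U$ the original orbits reach $\{\chi=1\}$ by time $\mu$. The new orbits are time changes of these and cannot cross that set. Therefore
$$
\int_0^t(1-\chi(X_{t'}))\,dt'\le\mu
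$$
as long as the particle is in compartment $i$. The added rate thus causes a switch in $\operatorname{supp}\chi$ before time $\mu+L^{-1/2}$, except with probability $e^{-\sqrt L}$. The original rates cause a switch with probability at most $2\bar k\mu$.

*Locked leg.* We leave $b_i$ and $k_i$ unchanged, and arrange that the particle returns quickly whenever it leaves compartment $i$. We discard the event of a switch during the margins, which has probability at most $2\bar k\mu$.

The constants are chosen in the following order: a large integer $m$, small $\tau$ and $\beta$, a large $L$, and radii $\tau\gg\rho_0\gg\dots\gg\rho_m$. These $\tau$ and $\beta$ are unrelated to those of Section 4.2. Constants $c$ do not depend on these choices. Fix a small compact neighbourhood $N$ of the core inside the chart.

We construct sets $Z_l\subset\{s=l\tau\}$ with at most $N_l$ points, starting from $Z_0=\{\gamma(\mu)\}$ and $N_0=1$. The bounds $N_l$ are deterministic, and $\rho_l$ is chosen after $N_l$, so that $N_l\rho_l$ is as small as we like.

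Given $Z_l$ with $l<m$, let $\Gamma_l$ be the union of the $b_i$-orbits from $Z_l$, stopped at time $h$ or on leaving $N$. These orbits lie in $\{s=l\tau\}$. Take a square grid of mesh $\rho_l$ in the $y$-plane, with a uniformly distributed shift independent of everything else. The $c\rho_l$-neighbourhood of $\Gamma_l$ meets at most $N_{l+1}=c'N_l/\rho_l$ squares. Over each of them place a funnel for $b_{i+1}$ in the slab $l\tau<s<(l+1)\tau$, and let $Z_{l+1}$ be the set of tips. By Lemma 4.1, the $r$-th power of the norm of these funnels is at most
$$
c_{\tau,\beta}\,N_{l+1}\rho_l^2=c_{\tau,\beta}\,c'N_l\rho_l .
$$

At each point of $Z_l$, $1\le l\le m$, place a *station*. It consists of cut-offs $\chi,\chi'$ supported within $\rho_l$ of the point, with $\chi'=1$ on $\operatorname{supp}\chi$. For each $l$ we use translates of one fixed pair. Apply (4.4) with $\chi$ to compartment $i+1$, including its funnels, and with $\chi'$ to compartment $i+2$. The resulting parameters are smooth, since $1-\chi$ vanishes near the tips. With the above order of choices, the total change is as small as required.

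Choose $U$ so that the particle is within $\rho_0$ of $Z_0$ at time $\mu$. Suppose that it has made $l<m$ excursions from compartment $i$, each of duration at most $c\tau$, and has returned within $\rho_l$ of $Z_l$. Until its next departure, Gronwall's inequality gives
$$
|X_t-\gamma(t)|\le c(\rho_0+m\tau). \tag{4.5}
$$
In particular, during $[\mu,h-\mu]$ it stays well inside $N$, and hence within $c\rho_l$ of $\Gamma_l$.

Its orbit spends time at most $cN_l\rho_l$ within distance $O(\rho_l)$ of $Z_l$. We discard the event that the next departure happens there. The particle then leaves along $b_{i+1}$ with constant $y$, and misses all earlier funnels and stations.

So far the particle has stayed in $\{s\le l\tau+c\rho_l\}$, where the parameters do not depend on the $l$-th grid. Its point of departure is therefore independent of that grid, and its coordinate $y$ lies in a mouth with probability $1-\beta$. In that case it runs towards a point of $Z_{l+1}$.

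As in the case of a switch, the station there sends it to compartment $i+2$ within time $c\tau$, except with probability $e^{-L\tau}$. It then rests, and returns to compartment $i$ within a further time $\tau$, again except with probability $e^{-L\tau}$. The original rates interfere with probability at most $c\tau$. This completes the induction.

Departures from compartment $i$ occur at rate at most $\bar k$. Hence (4.5) holds throughout, and the particle is in compartment $i$ at time $h-\mu$, outside a further event of probability at most
$$
\mathbb P\big(\mathrm{Poisson}(\bar kh)>m\big)+m\big(\beta+c\tau+2e^{-L\tau}\big)+c\sum_{l<m}N_l\rho_l .
$$
Our order of choices makes this number and the right-hand side of (4.5) smaller than $\eta$. ∎

### 4.5 Choice of Routes

A *route* is a finite chain of legs with matching compartments. Two of its legs may meet only if they are consecutive, and then only at their common endpoint. A route may start at a tip of $p^0$ with a free arterial leg, since the funnels vanish for $s\ge\tau$.

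**Lemma 4.4.** *Let $n$ be large. After a smooth change of the velocities in $p^0$, arbitrarily small in $C^1$, there are pairwise disjoint routes of duration at least $T$, one from each $z\in Z$. The route from $z$ starts with a free leg in compartment $1$, stays within $\delta$ of $\gamma_z$ on $[0,T]$, and has total exposed time at most $\delta$. The change does not affect $b_1$ near $Z$, or on the feeding orbits outside a set of mass $\delta$.*

*Proof.* *Step 1: Independent velocities.* Let $\phi$ be smooth, zero near the prolonged boxes and one on $\{b_1=0\}$. Add $\phi c_1,c_2,c_3$ to the three velocities, where the $c_i$ are small constant vectors. Let $\mathcal N$ be the closed set where two of the velocities are linearly dependent. A fixed point lies outside $\mathcal N$ for almost every choice of the $c_i$. By Fubini's theorem we can choose them so that $\mathcal N$ is null and disjoint from $Z$.

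Near the tips, $s$ increases along $b_1$, and elsewhere $b_1$ is Lipschitz. The other two fields are smooth. Hence, for small $h<\tau$, every nonconstant orbit arc of duration at most $h$ is injective. This remains true after $C^1$-small changes.

*Step 2: Fast switching.* Change the controls of $\gamma_z$ in (4.2) slightly, so that $\theta_i>0$ and $\sum_i\theta_i<1$. Divide $[0,T]$ into intervals of length at most $h$. On each interval follow $b_1,b_2,b_3$ in turn, for the times $\int\theta_i\,dt$. Spend the remaining time in a pause at an interior time of one of these arcs. By (4.1) and Gronwall's inequality for the original smooth fields, the resulting curve is within $\delta/2$ of $\gamma_z$ when $n$ is large and $h$ and the changes are small.

We make two adjustments while building this curve. If an arc of $b_2$ or $b_3$ ends at a tip, we prolong it slightly. If an arc of $b_1$ would reach a tip, we stop it a time $\sigma$ earlier, follow $b_2$ for time $\sigma$ and $b_3$ for time $\sigma^2$, and then resume.

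Since the tip is not in $\mathcal N$, this detour changes $y$ by at least $c\sigma$, while the funnel there has width $O(\sigma^2)$. The resumed arc therefore misses the tip. It cannot reach a tip later on, because crossing a box takes longer than $h$. We obtain finitely many arcs, in the cyclic order $1,2,3$, such that no corner is a tip and no arc of $b_1$ reaches a tip. These properties persist under small perturbations.

*Step 3: General position.* Ignore the pauses and treat the arcs one after another, for one tip after another. Suppose that the treated arcs form disjoint simple curves, which meet $Z$ only at their starting points, and that the next arc starts outside $\mathcal N$.

This arc starts either at an unused tip or at a corner with independent directions. Hence, after its starting point, an initial piece of it avoids $Z$, $\mathcal N$ and the treated arcs. Choose a small ball centred on this piece whose closure also avoids them. By injectivity, the arc meets the ball only along this piece.

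In flow-box coordinates on the ball, add to the velocity a bump function times a small vector $e$. The position after the crossing is a locally invertible function of $e$. The points whose nearby orbits meet $Z$ or a treated arc form a null set. Thus, for almost every small $e$, the rest of the arc avoids these sets. By Fubini's theorem it also spends zero time in $\mathcal N$ and ends outside $\mathcal N$.

For small $e$ the set $\mathcal N$ is unchanged and the properties from Step 2 persist, so the induction continues. By $(*)$, the finitely many balls can be taken so small that they meet feeding orbits of total mass at most $\delta$.

*Step 4: Legs.* Start each curve with a short free leg. Surround the corners and pauses by legs with small margins, and end them with free motion as prescribed above. The remaining times spent in $\mathcal N$ form a compact null set, which we cover by finitely many free legs of small total duration. The rest can be cut into finitely many locked legs with small margins. ∎

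*Proof of Proposition 4.2 for $2<r\le3$.* Take the routes of Lemma 4.4 and apply Lemma 4.3 to each leg, with independent randomness. On each route we choose the tolerances backwards, so that the $\eta$-ball about the end of a leg lies in the set $U$ of the next leg.

Each core has positive distance from $Z$ and from all other legs. For small tolerances, a particle following one leg therefore does not see the changes made for the others. By the Markov property, a particle that crosses $s=\tau$ in compartment $1$ sufficiently near $z$ follows the whole route with probability $1-O(\delta)$.

We connect the funnels to the routes as in Section 4.3, applying $(*)$ to the union of the cores and choosing $\chi_0$ last. The event in the proposition then has probability $1-O(\delta)$ on average over the random grids. Hence it has this probability for at least one choice of the grids, which defines $p_n$. ∎

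*Proof of Theorem 2.3 (b) and (c).* Proposition 4.2 and (4.3) give $d(G_0(p_n),u)=O(\delta)$. By (4.1), $p_n$ converges weakly to $p$, and $\|p_n-p\|\le M$ for large $n$. For each fixed $n$, Lemma 2.2 gives $G_\varepsilon(p_n)\to G_0(p_n)$. We set $p_\varepsilon=p_{n(\varepsilon)}$ with $n(\varepsilon)\to\infty$ sufficiently slowly, and rescale $\delta$. The bound in (c) was obtained after (4.1). ∎

## 5 Consequences for the Variational Regularization

We return to (1.1), with $G=G_\varepsilon$. Let $\Sigma$ be compact and of finite measure. Let $K$ act at each time by integration against a kernel that is continuous and strictly positive on $\Sigma\times[0,T]\times\overline\Omega$. This describes a scanner with finite resolution and some scatter. Then $\mathcal F$ is uniformly continuous with respect to $d$, with a modulus $\varpi$ that depends only on $K$ and a bound for $\|f\|_{L^1}$.

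Let the prior $p^*$ be regular with $b_1^*\ne0$ everywhere, and assume
$$
c^{-1}\|p-p^*\|^r\le\mathcal R(p)\le c\,\|p-p^*\|^r .
$$
For $r=2$ this covers the quadratic penalty with constant prior values used in [12]. Let $\hat p_\varepsilon$ minimize $\mathcal J$ on $\mathcal D$, up to an error that vanishes as $\varepsilon\to0$.

**Theorem 5.1.** *Assume one of the following.*

*(A) $r\le2$, and $f\in L^1$ is any nonnegative function.*

*(B) $2<r\le3$, and $f=KG_\varepsilon(p^\dagger)$, where $p^\dagger$ is regular and has the same velocities as $p^*$, but arbitrary rates.*

*Let $x_0\in\Omega$ with $\operatorname{dist}(x_0,\partial\Omega)>v_{\max}T$. For all $\alpha,\eta>0$ there is $a>0$ such that, for every injection supported in $B_a(x_0)$,*
$$
\limsup_{\varepsilon\to0}\|\hat p_\varepsilon-p^*\|\le\eta,\qquad
\limsup_{\varepsilon\to0}\Big(\mathcal F(G_\varepsilon(\hat p_\varepsilon))-\min_{\mathcal M_2}\mathcal F\Big)\le\eta .
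$$

*Proof.* In case (A), let $u$ minimize $\mathcal F$ on the compact set $\mathcal M_2$. In case (B), let $u=G_0(p^\dagger)$, whose velocity is a convex combination of the $b_i^*$. In both cases $u\in\mathcal M_r(p^*)$, and
$$
\mathcal F(u)=\min_{\mathcal M_2}\mathcal F+o(1),\qquad\mathcal F(G_\varepsilon(\hat p_\varepsilon))\ge\mathcal F(u)-o(1). \tag{5.1}
$$
In case (A) this follows from Lemma 2.1. In case (B) it follows from Lemma 2.2, because $G_\varepsilon(p^\dagger)$ minimizes $\mathcal F$ among all movies.

Compare $\hat p_\varepsilon$ with the parameters that Theorem 2.3 (c) provides for $p^*$ and $u$. For each $\delta>0$ and all small $a$,
$$
\limsup_{\varepsilon\to0}\Big(\mathcal F(G_\varepsilon(\hat p_\varepsilon))-\mathcal F(u)+\alpha\mathcal R(\hat p_\varepsilon)\Big)\le\varpi(\delta)+\alpha\,c_\delta\,a^2 .
$$
Choose first $\delta$ and then $a$ small. Both assertions follow from (5.1). ∎

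The reconstruction thus fits the data almost as well as any time-dependent flow obeying the speed limit, while its parameters hardly leave the prior.

As an example, take constant velocities and smooth rates with $k_1^\dagger=k_2^\dagger=0$ in a subregion, like the perfusion defects in [12]. Let the prior have the correct velocities and constant healthy rates. For every $r\le3$ and $\alpha>0$, a sufficiently concentrated injection and sufficiently small diffusion lead to a reconstruction that matches the exact data as closely as we like. Its rates are nevertheless as close as we like to the healthy values in $W^{1,r}$. The defect shows up neither in the residual nor in regional averages of the rates.

## 6 Conclusion

We have determined what remains of a stationary three-compartment flow model under weak Sobolev convergence and vanishing diffusion. The two thresholds have a geometric meaning. For $r\le3$ the penalty does not see points, so the tracer can be stopped and moved between compartments at will. For $r\le2$ it does not see curves either, so the tracer can be sent anywhere. For dominant convection in three dimensions, this argues for a penalty that embeds compactly into the continuous functions, such as $W^{1,r}$ with $r>3$.

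The results are asymptotic and do not contradict the theory of [12] at fixed diffusion. We have no rate in $\varepsilon$. For $r=2$ the cost of a vessel decays only logarithmically with its radius, and a fixed grid cannot resolve arbitrarily thin vessels. It remains open to quantify the effect at a given Péclet number and mesh size, and to extend Theorem 2.3 to limits $p$ that are merely in $W^{1,r}$.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[2] J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

[3] M. Briane, J. Casado-Díaz. A new div-curl result. Applications to the homogenization of elliptic systems and to the weak continuity of the Jacobian. *J. Differential Equations* 260, 2016.

[4] M. Camar-Eddine, P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12, 2002.

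[5] L. Caravenna, G. Crippa. A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. *Comm. Partial Differential Equations* 46, 2021.

[6] N. De Nitti, X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503.

[7] R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 1989.

[8] V. Giri, M. Sorella. Non-uniqueness of integral curves for autonomous Hamiltonian vector fields. *Differential Integral Equations* 35, 2022.

[9] R. L. Jerrard, C. Maor. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. arXiv:1805.01410.

[10] A. Kumar. Nonuniqueness of trajectories on a set of full measure for Sobolev vector fields. arXiv:2301.05185.

[11] J. J. Manfredi. Weakly monotone functions. *J. Geom. Anal.* 4, 1994.

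[12] L. Reips, M. Burger, R. Engbers. Towards dynamic PET reconstruction under flow conditions: parameter identification in a PDE model. arXiv:1411.5143.

[13] B. Schmitzer, K. P. Schäfers, B. Wirth. Dynamic cell imaging in PET with optimal transport regularization. *IEEE Trans. Med. Imaging* 39, 2020.

[14] E. S. Shalom, S. Van Loo, A. Khan, S. P. Sourbron. Identifiability of spatiotemporal tissue perfusion models. *Phys. Med. Biol.* 69, 115034, 2024.

[15] S. Sourbron. A tracer-kinetic field theory for medical imaging. *IEEE Trans. Med. Imaging* 33, 2014.
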